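# Cauchy Random Matrices Maximize the Rotation-Averaged Index Fluctuations of Unitary Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the fluctuations of the index (the number of positive eigenvalues) of $N\times N$ random matrices whose eigenvalues form a Coulomb gas with an arbitrary, possibly $N$-dependent, weight. After stereographic projection the index counts the eigenvalues in a half-circle, and we average over the position of this half-circle. For Dyson index $\beta=2$ and every $N$, the Cauchy ensemble maximizes the averaged cumulant generating function and the averaged variance. The first statement follows from a sharp inequality for Toeplitz determinants. For $\beta=1$ the Cauchy ensemble maximizes the averaged variance up to an additive $1/4$, and for every $\beta>0$ it has the smallest averaged rate function. For $\beta=1,2$, the positive excess of the variance over $2\ln N/(\beta\pi^2)$ is bounded on average by an absolute constant. For spectra confined to $[-1,1]$ the prefactor can be halved. Examples at $\beta=2$ show that every smaller positive prefactor occurs without a spectral edge, and that every larger one occurs at an exceptional position.

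## 1. Introduction

In the standard rotationally invariant ensembles of random matrices, the $N$ real eigenvalues have the joint density
$$
P_\beta(\boldsymbol\lambda)\propto\prod_{j<k}|\lambda_j-\lambda_k|^\beta\prod_{j=1}^N w(\lambda_j), \tag{1}
$$
where the weight $w$ may depend on $N$. The values $\beta=1,2,4$ correspond to real symmetric, complex Hermitian and quaternion self-dual matrices. When the matrix models the Hessian of a random landscape, its *index* $N_+$, the number of positive eigenvalues, counts the stable directions.

The index of Gaussian matrices was studied by Cavagna *et al.* [1] for $\beta=1$ and by Majumdar *et al.* [2] for all $\beta$. They found
$$
\mathrm{Var}(N_+)\sim\sigma_G\ln N,\qquad \sigma_G=\frac1{\beta\pi^2}. \tag{2}
$$
The same law governs the number $N_+(\zeta)$ of eigenvalues above a threshold $\zeta$ in the bulk, also for Wishart matrices [3].

Marino, Majumdar, Schehr and Vivo [4] then considered the Cauchy weight $w(\lambda)=(1+\lambda^2)^{-\beta(N-1)/2-1}$ and obtained
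$$
\mathrm{Prob}[N_+=\kappa N]\approx e^{-\beta N^2\psi_C(\kappa)},\qquad \mathrm{Var}(N_+)\sim\sigma_C\ln N,\qquad \sigma_C=2\sigma_G, \tag{3}
$$
with an explicit rate function $\psi_C$. They suggested that the doubling comes from the absence of an edge in the Cauchy spectrum (see also [5]).

Much is now known rigorously for classical or regular weights. Najnudel and Virág [6] bounded the number variance of the circular and Gaussian ensembles. Bourgade, Mody and Pain [7] proved Gaussian fluctuations of the counting function for one-cut analytic potentials. Chhaibi *et al.* [8] found the constant term of the variance in the circular, hence also the Cauchy, ensemble for every $\beta$. For general weights at $\beta=2$, Breuer and Duits [9] proved variance and concentration bounds for linear statistics, and Breuer and Ofner [10] proved mesoscopic limit theorems under conditions on the recurrence coefficients. These works do not determine how large the fluctuations of the index can be.

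Our aim is to decide whether another weight can go beyond (3). Set $z_j=(1+i\lambda_j)/(1-i\lambda_j)$. Then (1) becomes a law on the unit circle,
$$
\frac1{Z(\mu)}\,|\Delta(\boldsymbol z)|^\beta\prod_{j=1}^N d\mu(z_j),\qquad \Delta(\boldsymbol z)=\prod_{j<k}(z_k-z_j), \tag{4}
$$
where $\mu$ is the image of $(1+\lambda^2)^{\beta(N-1)/2}w(\lambda)\,d\lambda$. From now on a *weight* is any finite positive measure $\mu$ on the circle with at least $N$ points in its support. The Cauchy ensemble corresponds to the uniform probability measure $m$. We write $\langle\cdot\rangle$ for the mean under (4), with a subscript $C$ when $\mu=m$.

The index counts the points in the upper half-circle. A weight can be tailored to the two ends of this arc, so we let the arc rotate:
$$
N_\theta=\#\{j: z_j\in I_\theta\},\qquad I_\theta=\{e^{i\phi}:\theta<\phi<\theta+\pi\},\qquad \overline{F}=\int_0^{2\pi}F(\theta)\,\frac{d\theta}{2\pi}. \tag{5}
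$$
In terms of the matrix $\mathbf H$, $N_\theta$ is the index of $(\mathbf H-\zeta)(1+\zeta\mathbf H)$ with $\zeta=\tan(\theta/2)$. In the Cauchy ensemble every $N_\theta$ has the law of $N_0=N_+$. We prove three results.

**Result A (full distribution).** *For $\beta=2$, every $N$, every weight and every real $s$,*
$$
\overline{\ln\langle e^{sN_\theta}\rangle}\ \le\ \ln\langle e^{sN_+}\rangle_C . \tag{6}
$$
*For every $\beta>0$, every sequence of weights and every $\kappa\in[1/2,1]$,*
$$
\liminf_{N\to\infty}\ \frac{-1}{\beta N^2}\,\overline{\ln\mathrm{Prob}[N_\theta\ge\kappa N]}\ \ge\ \psi_C(\kappa). \tag{7}
$$

**Result B (variance at finite $N$).** *For every $N$ and every weight,*
$$
\overline{\mathrm{Var}(N_\theta)}\le \mathrm{Var}_C(N_+)\qquad(\beta=2), \tag{8}
$$
$$
\overline{\mathrm{Var}(N_\theta)}\le \mathrm{Var}_C(N_+)+\tfrac14\qquad(\beta=1). \tag{9}
$$
*For $N\ge2$, equality holds in (8) only for the Cauchy ensemble.*

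A bound on the average would still allow a prefactor above $\sigma_C$ at half of the angles, compensated by a deficit at the others. The third result excludes this. Write $x_+=\max(x,0)$.

**Result C (variance at a typical angle).** *Let $\beta=1$ or $2$. There is an absolute constant $c_0$ such that, for every $N$ and every weight,*
$$
\overline{\big(\mathrm{Var}(N_\theta)-\sigma_C\ln N\big)_+}\ \le\ c_0 . \tag{10}
$$
*If the weight confines the eigenvalues $\lambda_j$ to $[-1,1]$, then*
$$
\int_{-1}^1\big(\mathrm{Var}(N_+(\zeta))-\sigma_G\ln N\big)_+\,d\zeta\ \le\ c_0 . \tag{11}
$$

Thus the variance exceeds $\sigma_C\ln N+x$ for at most a fraction $c_0/x$ of the angles. Neither prefactor can be lowered. For (10) this is shown by the Cauchy ensemble. For (11), take a Gaussian matrix with semicircle supported on $[-1/2,1/2]$ and remove the exponentially rare event that an eigenvalue leaves $[-1,1]$. The factor 2 found in [4] is therefore the ratio of two extremal constants.

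The paper is organized as follows. Section 2 proves Result A. Sections 3 and 4 prove Results B and C for $\beta=2$, and section 5 deduces the case $\beta=1$. Section 6 gives examples that mark the limits of these results, and section 7 concludes. Two calculations needed in section 4 are placed in Appendices A and B.

## 2. A Toeplitz determinant inequality and the lower bound on the rate function

For $0\le r<N$, let $h_r(\mu)>0$ be the minimum of $\int|p|^\beta d\mu$ over monic polynomials $p$ of degree $r$. Integrating in (4) over $z_N,z_{N-1},\dots$ in turn gives
$$
Z(\mu)\ge\prod_{r<N}h_r(\mu). \tag{12}
$$
For $\beta=2$ one has the classical identities $Z(\mu)/N!=D_N(\mu)=\prod_{r<N}h_r(\mu)$, where $D_N(\mu)=\det\big[\int z^{j-k}d\mu\big]_{0\le j,k<N}$ [11].

Let $v\ge0$ be a bounded Borel function on the circle with $\int v\,dm>0$, and put $v_u(z)=v(uz)$ for $|u|=1$. Let $p_r$ attain $h_r(\mu)$. Let $q_r(z)=z^r\,\overline{\tilde p_r(1/\bar z)}$, where $\tilde p_r$ attains $h_r(vm)$ and the bars in this formula denote complex conjugation. Then
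$$
\deg q_r\le r,\qquad q_r(0)=1,\qquad \int|q_r|^\beta v\,dm=h_r(vm).
$$
The proof rests on the $N$ trial polynomials
$$
f_r(z)=p_{N-1-r}(z)\,q_r(uz),\qquad 0\le r<N .
$$
Each has degree less than $N$ in $z$. Hence $\det[f_r(z_j)]=A(u)\Delta(\boldsymbol z)$, where $A$ is a polynomial in $u$. At $u=0$ the $f_r$ are monic of distinct degrees, so $|A(0)|=1$. Jensen's formula then gives
$$
\int\ln|A(u)|\,dm(u)\ge0. \tag{13}
$$
Next, put $n_r(u)=\int|f_r|^\beta v_u\,d\mu$. Integrating over $u$ first and using the rotation invariance of $m$, we find $\int n_r\,dm=h_{N-1-r}(\mu)\,h_r(vm)$. By concavity of the logarithm,
$$
\int\sum_{r<N}\ln n_r(u)\,dm(u)\le\sum_{r<N}\big[\ln h_r(\mu)+\ln h_r(vm)\big]. \tag{14}
$$

*The case $\beta=2$.* The Gram determinant of the $f_r$ in $L^2(v_u\mu)$ equals $|A(u)|^2D_N(v_u\mu)$. By Hadamard's inequality it is at most $\prod_r n_r(u)$. With (13) and (14) we obtain
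$$
\boxed{\ \int\ln D_N(v_u\,\mu)\,dm(u)\ \le\ \ln D_N(\mu)+\ln D_N(vm).\ } \tag{15}
$$
Equality holds for $\mu=m$. For fixed smooth positive weights, the strong Szegő theorem [11] shows that the difference of the two sides vanishes as $N\to\infty$.

Now $D_N(v_u\mu)/D_N(\mu)=\langle\prod_jv(uz_j)\rangle$ and $D_N(m)=1$. The choice $v=\exp(s\mathbf 1_{I_0})$ and $u=e^{-i\theta}$ therefore proves (6). The same argument applies to any bounded real linear statistic in place of the index.

*General $\beta$.* Expanding $\det[f_r(z_j)]$ over permutations gives
$$
|A(u)|^\beta Z(v_u\mu)\le N!^{\max(1,\beta)}\prod_rn_r(u).
$$
Fix $\tau\ge0$ and take $v=\exp(\beta\tau N\mathbf 1_{I_0})$. Then (12)–(14) yield
$$
\overline{\ln\langle e^{\beta\tau NN_\theta}\rangle}\le\ln Z(vm)+\max(1,\beta)\ln N!. \tag{16}
$$

On the circle, the variational problem solved in [4] reads
$$
\psi_C(\kappa)=\tfrac12\min_{\nu(I_0)=\kappa}\mathcal E(\nu),\qquad \mathcal E(\nu)=-\iint\ln|z-z'|\,d\nu\,d\nu=\sum_{k\ge1}\frac1k\Big|\int z^kd\nu\Big|^2,
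$$
where $\nu$ is a probability measure. The energy is convex and lower semicontinuous, and measures of finite energy have no atoms. Hence $\psi_C$ is convex and lower semicontinuous, with its minimum at $1/2$.

We bound $Z(vm)$ by the supremum of its integrand. For a configuration with empirical measure $\nu_N$ and any $M>0$,
$$
\frac{\ln|\Delta|}{N^2}\le\frac12\iint\max(\ln|z-z'|,-M)\,d\nu_N\,d\nu_N+\frac M{2N}.
$$
Take nearly maximizing configurations, pass to a weakly convergent subsequence of $\nu_N$, and then let $M\to\infty$. This gives
$$
\limsup_{N\to\infty}\frac{\ln Z(vm)}{\beta N^2}\le\max_{\kappa'}\,[\tau\kappa'-\psi_C(\kappa')].
$$
By Markov's inequality and (16), the left side of (7) is at least $\tau\kappa-\max_{\kappa'}[\tau\kappa'-\psi_C(\kappa')]$. For $\kappa\ge1/2$, the supremum of this expression over $\tau\ge0$ is $\psi_C(\kappa)$ by Legendre duality. This proves (7).

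## 3. Exact bound on the variance for finite $N$ and $\beta=2$

Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto polynomials of degree less than $N$, and let $K(x,y)$ be its kernel. For complex $X$ we write $\mathrm{Var}(X)=\langle|X-\langle X\rangle|^2\rangle$. The standard determinantal formula [9] states that, for bounded $f$,
$$
\mathrm{Var}\Big(\sum_jf(z_j)\Big)=\|(1-\Pi)f\,\Pi\|_{HS}^2=\frac12\iint|f(x)-f(y)|^2|K(x,y)|^2d\mu(x)d\mu(y). \tag{17}
$$

Let $S_k=\sum_jz_j^k$ for $k\ge1$. The operator $(1-\Pi)z^k\Pi$ is a contraction that annihilates the polynomials of degree less than $N-k$. Its rank is thus at most $\min(k,N)$, and
$$
\mathrm{Var}(S_k)\le\min(k,N), \tag{18}
$$
with equality for $\mu=m$. This elementary step is the circular form of the usual recurrence argument for smooth statistics (compare [9]), and we claim no novelty for it.

The $k$th Fourier coefficient of $\mathbf 1_{I_0}$ has modulus $1/(\pi|k|)$ for odd $k$ and vanishes for even $k\neq0$. Parseval's identity in $\theta$ gives
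$$
\overline{\mathrm{Var}(N_\theta)}=\frac2{\pi^2}\sum_{k\ge1\ \rm odd}\frac{\mathrm{Var}(S_k)}{k^2}\ \le\ V_N:=\frac2{\pi^2}\sum_{k\ge1\ \rm odd}\frac{\min(k,N)}{k^2}. \tag{19}
$$
Since $V_N=\mathrm{Var}_C(N_+)$, this proves (8). As a check, $V_2=\frac12-\frac2{\pi^2}$ and $V_5=\frac54-\frac{76}{9\pi^2}$, in agreement with Table 1 of [4].

*The case of equality.* Let $N\ge2$, suppose that equality holds in (19), and put $\mu_n=\int z^nd\mu$. We have $\mathrm{Var}(S_k)=N-\|\Pi z^k\Pi\|^2_{HS}$. So $\Pi z^k\Pi=0$ for every odd $k\ge N$, which means that $\mu_n=0$ whenever $|n-k|<N$.

For odd $N$ this covers all $n\ge1$. For even $N$ it covers all $n\ge2$, and we also use $k=1$. The rank-one operator $(1-\Pi)z\Pi$ has norm one, so $\Pi(zp)=0$ for some nonzero polynomial $p$ of degree less than $N$. The matrix $[\mu_{1+j-l}]_{0\le j,l<N}$ is therefore singular. It is triangular with diagonal $\mu_1$, so $\mu_1=0$. In both cases $\mu$ is a multiple of $m$.

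## 4. The variance at a typical angle for $\beta=2$

It suffices to prove Result C when $\mu$ is a finite sum of more than $N$ atoms. Indeed, any weight is a weak limit of such measures, which can be taken within a closed arc containing its support. The variances then converge for all but countably many $\theta$, and Fatou's lemma applies. We also discard the finitely many $\theta$ for which $e^{i\theta}$ or $-e^{i\theta}$ is an atom.

For Hermitian $2\times2$ matrices, let
$$
Q(A,B)=\tfrac12\,\mathrm{tr}(A\,\mathrm{adj}B).
$$
This form is symmetric and bilinear, it satisfies $Q(A,A)=\det A$, and it is nonnegative when $A,B\ge0$.

Let $\varphi$ be the orthonormal polynomial of degree $N$ and $\varphi^*$ its reversed polynomial. For each atom $x$ put
$$
\chi(x)=\begin{pmatrix}\varphi(x)\\ \varphi^*(x)\end{pmatrix},\qquad \Omega_x=\mu(\{x\})\,\chi(x)\chi(x)^\dagger .
$$
The Christoffel–Darboux formula on the circle [11] gives $|x-y|\,|K(x,y)|=|\det(\chi(x),\chi(y))|$. Hence (17) becomes
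$$
\mathrm{Var}\Big(\sum_jf(z_j)\Big)=\sum_{x\ne y}\frac{|f(x)-f(y)|^2}{|x-y|^2}\,Q(\Omega_x,\Omega_y). \tag{20}
$$

For $a$ in the unit disc, define
$$
b_a(x)=\frac{x-a}{1-\bar ax},\qquad P_a(x)=\frac{1-|a|^2}{|x-a|^2},\qquad Y(a)=\sum_xP_a(x)\,\Omega_x .
$$
The matrix function $Y$ is harmonic. We have $|b_a(x)-b_a(y)|^2=|x-y|^2P_a(x)P_a(y)$ and $\det\Omega_x=0$. So (20) gives
$$
T(a):=\det Y(a)=\mathrm{Var}\Big(\sum_jb_a(z_j)\Big),\qquad 0<T(a)\le1. \tag{21}
$$
The variance is positive because $b_a$ is injective and there are more than $N$ atoms. For the upper bound, the contraction $(1-\Pi)b_a\Pi$ annihilates $(1-\bar ax)p(x)$ whenever $\deg p\le N-2$, so its rank is at most one.

Give the disc the hyperbolic metric $2|da|/(1-|a|^2)$. The diameter joining the ends of $I_\theta$ has the unit-speed parametrization $a_t=e^{i\theta}\tanh(t/2)$, $t\in\mathbb R$. Write $Y_t=Y(a_t)$, and let $\dot Y_t$ and $Y_t^\perp$ be the derivatives of $Y$ along the unit tangent and the unit normal. In Appendix A we derive the exact identity
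$$
2\pi^2\,\mathrm{Var}(N_\theta)=\int_{\mathbb R}T(a_t)\,dt+R(\theta), \tag{22}
$$
$$
R(\theta)=\iint\Big[\gamma_e(t-t')\,Q(\dot Y_t,\dot Y_{t'})-\gamma_o(t-t')\,Q(Y_t^\perp,Y_{t'}^\perp)\Big]dt\,dt'.
$$
Here $\gamma_e(t)$ and $\gamma_o(t)$ are the sums of $e^{-n|t|}/n$ over the even and the odd positive integers $n$. In Appendix B we show that
$$
\overline{|R|}\le c_1 \tag{23}
$$
for an absolute constant $c_1$.

Each logarithmic scale thus contributes $T/(2\pi^2)$ to the variance. The number $T$ plays the role of the transmission probability that reduces the number variance of free fermions across a defect [12].

It remains to count the scales. We have $b_a(x)=-a+(1-|a|^2)\sum_{k\ge1}\bar a^{k-1}x^k$. With $r=|a_t|$, the bound (18) gives
$$
\overline{T(a_t)}=(1-r^2)^2\sum_{k\ge1}r^{2k-2}\,\mathrm{Var}(S_k)\le N(1-r^2)\le4Ne^{-|t|}. \tag{24}
$$
So the range $|t|>\ln N$ contributes at most $8$ to the average of the integral in (22). By (21), the range $|t|\le\ln N$ contributes at most $2\ln N$ at *every* angle. Together with (23), this proves (10) for $\beta=2$.

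*Confined spectrum.* Suppose that the eigenvalues lie in $[-1,1]$, so that $\mu$ lives on the right half-circle. For $|\theta|<\pi/2$ we then have $N_\theta=N_+(\zeta)$, with $\zeta=\tan(\theta/2)$.

For $t\le0$, every atom $x$ satisfies $|x-a_t|\ge\cos\theta$. Hence
$$
|b_{a_t}(x)+a_t|=\frac{1-|a_t|^2}{|x-a_t|}\le\frac{4e^{-|t|}}{\cos\theta}.
$$
Adding a constant to $b_a$ does not change the rank-one operator $(1-\Pi)b_a\Pi$. Therefore $T(a_t)\le\min(1,16e^{-2|t|}/\cos^2\theta)$, and
$$
\int_{-\infty}^0T(a_t)\,dt\le\ln\frac4{\cos\theta}+\frac12 .
$$
This bound is integrable in $\theta$. The only contribution that can grow with $N$ comes from $0\le t\le\ln N$, and it is at most $\ln N$. Since $d\zeta\le d\theta$ for $|\zeta|<1$, we obtain (11) for $\beta=2$.

## 5. Reduction of $\beta=1$ to $\beta=2$

Let $X$ and $X'$ be independent configurations drawn from (4) with $\beta=1$. Let $W$ be their symmetric difference, of size $2n\le2N$, and let $U=X\cap W$. We condition on $W$ and on $X\cap X'$, which can be nonempty if $\mu$ has atoms.

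The measure $\mu^{\otimes2N}$ is invariant under permutations, and the factors involving $X\cap X'$ do not depend on $U$. The conditional law of the $n$-element subset $U\subset W$ is therefore proportional to
$$
|\Delta(U)|\,|\Delta(W\setminus U)|=|\Delta(W)|\;|\Delta(U)|^2\prod_{x\in U}\ \prod_{y\in W\setminus\{x\}}\frac1{|x-y|}. \tag{25}
$$
This equality, checked by counting each pair, is the particle–hole identity for discrete ensembles [13]. It shows that $U$ is a $\beta=2$ ensemble of $n$ points, with a weight supported on $W$.

Now $N_\theta(X)-N_\theta(X')=2|U\cap I_\theta|-|W\cap I_\theta|$. Its conditional mean vanishes because $X$ and $X'$ are exchangeable. Hence
$$
\mathrm{Var}(N_\theta)=\tfrac12\big\langle(N_\theta(X)-N_\theta(X'))^2\big\rangle=2\,\big\langle\mathrm{Var}\big(|U\cap I_\theta|\ \big|\ W\big)\big\rangle. \tag{26}
$$
The bounds of section 4 hold for all weights, so they apply for each $W$. Both $\sigma_C$ and $\sigma_G$ double when $\beta$ is halved. The convexity of $x_+$ then gives (10) and (11) for $\beta=1$.

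Since $V_n\le V_N$, equations (19) and (26) also give $\overline{\mathrm{Var}(N_\theta)}\le2V_N$. To compare this with the Cauchy value we use the Dyson–Gunson theorem [14]. It states that if one superposes two independent $N$-point ensembles with $\beta=1$ and $\mu=m$, and keeps one of the two alternating subsets by a fair coin toss, one obtains the ensemble with $\beta=2$ and $\mu=m$.

Let $M$ be the number of superposed points in $I_0$. The retained number is $M/2$ if $M$ is even, and $(M\pm1)/2$ with equal probabilities if $M$ is odd. Thus
$$
V_N=\tfrac12\mathrm{Var}_C(N_+)\big|_{\beta=1}+\tfrac14\mathrm{Prob}[M\text{ odd}].
$$
A sum of two independent, identically distributed integers is odd with probability at most $1/2$. This proves (9).

## 6. Examples

*Smaller prefactors without an edge.* Let $\beta=2$ and fix $0\le c<1$. Take $d\mu=P_c(z^N)\,dm$, where $P_c$ is the Poisson kernel of section 4. This density is bounded above and below independently of $N$. All probabilities differ from their Cauchy values by factors $e^{O(N)}$, so the rate function is still $\psi_C$.

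The moments $\mu_n$ vanish for $0<|n|<N$, so $1,z,\dots,z^{N-1}$ are orthonormal and
$$
|K(e^{i\phi},e^{i\phi'})|^2=\frac{\sin^2(N(\phi-\phi')/2)}{\sin^2((\phi-\phi')/2)}.
$$
The mean spectral measure is $\mu$, which tends weakly to $m$. The limiting density is thus the edgeless Cauchy density.

By (17), $\mathrm{Var}(N_\theta)$ is the integral of $|K|^2$ over $I_\theta\times I_\theta^c$. Divide this domain into squares of side $2\pi/N$, and let $d$ be the distance between the two points. The squares within $O(1/N)$ of the boundary contribute $O(1)$, because $|K|^2\le\min(N^2,4/d^2)$.

On each remaining square, $1/\sin^2((\phi-\phi')/2)$ varies by $O(1/(Nd^3))$, and these errors integrate to $O(1)$. The product of the numerator and the two Poisson kernels has mean $(1-c^2)/2$ on each square. The integral of $1/\sin^2((\phi-\phi')/2)$ over these squares is $8\ln N+O(1)$. Dividing by $4\pi^2$, we get
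$$
\mathrm{Var}(N_\theta)=(1-c^2)\,\sigma_C\ln N+O(1) \tag{27}
$$
at every angle. For $c^2=1/2$, this ensemble has the Cauchy limiting density and the Cauchy rate function, but the Gaussian prefactor.

*Larger prefactors at an exceptional angle.* Let $\beta=2$ and fix $0<\alpha<1$. In (1), take
$$
w(\lambda)=\prod_{k=1}^N\frac1{\lambda^2+\ell_k^2},\qquad \ell_k=(N/k)^{1/\alpha}.
$$
The Takenaka–Malmquist functions $\sqrt{\ell_k/\pi}\,(x+i\ell_k)^{-1}\prod_{j<k}\frac{x-i\ell_j}{x+i\ell_j}$ form an orthonormal basis of $\{p(x)/\prod_k(x+i\ell_k):\deg p<N\}$. Their kernel telescopes, giving
$$
|K(x,y)|=\frac{|\sin(\Phi(x)-\Phi(y))|}{\pi|x-y|},\qquad \Phi(x)=\sum_k\arctan\frac x{\ell_k},
$$
with respect to Lebesgue measure. The density $\Phi'/(\pi N)$ tends to $\frac\alpha\pi\int_1^\infty\ell^{-\alpha}(\ell^2+x^2)^{-1}d\ell$, whose tails are of order $|x|^{-1-\alpha}$.

Inserting $(x+y)^{-2}=\int_0^\infty e^{-(x+y)/L}L^{-3}dL$ in the variance formula, we find
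$$
\mathrm{Var}(N_+)=\frac1{2\pi^2}\int_0^\infty\big[1-\mathrm{Re}\,G(L)^2\big]\frac{dL}L,\qquad G(L)=\int_0^\infty e^{-u+2i\Phi(Lu)}du .
$$
There are three ranges of $L$.

- For $L\le1/N$, the bound $\Phi(x)\le Nx$ gives $|G-1|\le2NL$. This range contributes $O(1)$.
- For $L\ge N^{1/\alpha}$, we use $0\le N\pi/2-\Phi(x)\le\sum_k\ell_k/x=O(N^{1/\alpha}/x)$. It gives $|G-(-1)^N|=O\big((N^{1/\alpha}/L)^{1/2}\big)$. This range also contributes $O(1)$.
- In between, $\Phi'$ is positive and decreasing, so integration by parts gives $|\int_0^xe^{2i\Phi}|\le1/\Phi'(x)$. Since $\Phi'(Lu)\ge\Phi'(L)/(1+u^2)$, we get $|G|\le3/(L\Phi'(L))$. Keep in $\Phi'$ only the terms with $n/2\le k\le n$, where $n=N\min(1,L^{-\alpha})$. This gives $L\Phi'(L)\ge c_\alpha N\min(L,L^{-\alpha})$ with $c_\alpha>0$. Hence $\int|G|^2dL/L=O(1)$ on this range.

We conclude that
$$
\mathrm{Var}(N_+)=\Big(1+\frac1\alpha\Big)\sigma_G\ln N+O(1). \tag{28}
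$$
Every prefactor above $\sigma_C$ occurs at $\theta=0$. The average over angles in (8) and (10) therefore cannot be removed.

*Failure of exact extremality at $\beta=4$.* Take $N=2$. In the Cauchy ensemble the angle $\phi$ between the two points has density proportional to $6-8\cos\phi+2\cos2\phi$. So $\mathrm{Var}(S_1)=2/3$, and $\mathrm{Var}(S_k)=2$ for odd $k\ge3$. The Parseval identity in (19) gives $\mathrm{Var}_C(N_+)=\frac12-\frac8{3\pi^2}=0.2298\ldots$

Now take $\mu=\delta_1+\varepsilon\,|z-1|^{-4}\mathbf 1_{|z-1|>\eta}\,m$, and let $\varepsilon\to0$ and then $\eta\to0$. One point freezes at $1$ and the other becomes uniform. The averaged variance tends to $1/4$, which exceeds the Cauchy value.

## 7. Conclusion

The results (3) of [4] are extremal among all weights, once the position of the half-circle is averaged. The rate function $\psi_C$ is the smallest possible for every $\beta>0$. At $\beta=2$, the Cauchy ensemble maximizes the cumulant generating function and the variance at every finite $N$.

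For $\beta=1,2$, the largest prefactor of $\ln N$ at a typical position is $\sigma_G$ for a spectrum confined to $[-1,1]$, and $2\sigma_G$ in general. This supports the explanation proposed in [4]. Example (27) shows, however, that the absence of an edge does not force the doubling.

Two questions remain open. We do not know whether the term $1/4$ in (9) can be removed. We also have not proved Result C for $\beta=4$ or for general $\beta$, since the argument of section 5 only passes from $2\beta$ to $\beta$.

## Appendix A. Derivation of the variance identity

By rotation we may take $\theta=0$. Write each atom as $x=(1+i\lambda)/(1-i\lambda)$ with $\lambda=\pm e^{-s}$. Let $\omega_\pm$ be the finite matrix-valued measure $\sum\cosh(s)\,\Omega_x\,\delta_s$, where the sum runs over the atoms of the given sign. For atoms of opposite signs,
$$
\frac1{|x-y|^2}=\cosh(s)\cosh(s')\,g(s-s'),\qquad g(s)=\frac1{4\cosh^2(s/2)}.
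$$
Put $[g;\omega]=\iint g(s-s')\,Q(\omega(ds),\omega(ds'))$. Then (20) reads
$$
2\,\mathrm{Var}(N_0)=[g;\omega_++\omega_-]-[g;\omega_+-\omega_-]. \tag{A.1}
$$

If $a$ is the image of $\xi+i\eta$ under the same Möbius map, then $P_a(x)=\eta(1+\lambda^2)/((\lambda-\xi)^2+\eta^2)$. The point $a_t$ corresponds to $\xi=0$ and $\eta=e^{-t}$, and the unit normal derivative is $\eta\,\partial_\xi$. Substitution gives the convolutions
$$
Y=\mathrm{sech}*(\omega_++\omega_-),\qquad Y^\perp=\mathrm{sech}^2*(\omega_+-\omega_-). \tag{A.2}
$$
The Fourier transforms of $\mathrm{sech}$, $\mathrm{sech}^2$ and $g$ are
$$
F_1(k)=\frac\pi{\cosh(\pi k/2)},\qquad F_2(k)=\frac{\pi k}{\sinh(\pi k/2)},\qquad \hat g(k)=\frac{\pi k}{\sinh\pi k}.
$$
The partial fraction expansions of $\coth$ and $\tanh$ give
$$
\frac{\pi^2\hat g}{F_1^2}=\frac{\pi k}2\coth\frac{\pi k}2=1+k^2\sum_{n\ge2\ \rm even}\frac2{k^2+n^2},
$$
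$$
\frac{\pi^2\hat g}{F_2^2}=\frac\pi{2k}\tanh\frac{\pi k}2=\sum_{n\ge1\ \rm odd}\frac2{k^2+n^2}.
$$
The function $2/(k^2+n^2)$ is the transform of $e^{-n|t|}/n$, so these ratios equal $1+k^2\hat\gamma_e$ and $\hat\gamma_o$. The functions in (A.2) and their derivatives decay exponentially. Plancherel's identity, applied entrywise, turns (A.1) into (22).

## Appendix B. Bound on the remainder

Distances, gradients, the Laplacian $\nabla^2$ and the area element $dA$ are hyperbolic unless stated otherwise. The letter $c$ denotes absolute constants. The use of a superharmonic function of a determinant is borrowed from the theory of matrix weights [15].

Since $|\nabla\ln P_a(x)|=1$, every unit directional derivative satisfies $-Y\le\partial Y\le Y$. Hence
$$
Y(a)\le e^{\mathrm{dist}(a,a')}\,Y(a'). \tag{B.1}
$$
In an orthonormal frame, put $A_i=Y^{-1/2}(\partial_iY)Y^{-1/2}$ and $\epsilon^2=\mathrm{tr}(A_1^2+A_2^2)$. Then $\epsilon\le2$, and $-\epsilon Y\le\partial Y\le\epsilon Y$ in every unit direction. Let $\epsilon_*(a)$ be the supremum of $\epsilon$ over the ball $B(a,1)$.

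*Step 1: a square function estimate.* As $Y$ is harmonic,
$$
\nabla^2\ln T=-\epsilon^2,\qquad |\nabla\ln T|^2=(\mathrm{tr}A_1)^2+(\mathrm{tr}A_2)^2\le2\epsilon^2 .
$$
Using $T\le1$, we obtain
$$
-\nabla^2T^{1/4}\ge\tfrac18\,\epsilon^2T^{1/4}\ge\tfrac18\,\epsilon^2T .
$$
Green's formula for the positive superharmonic function $T^{1/4}\le1$ gives $\int\epsilon^2T\,\ln(1/|a|)\,dA\le16\pi$. Since $\ln(1/|a|)\ge2e^{-\mathrm{dist}(0,a)}$,
$$
\int\epsilon^2T\,e^{-\mathrm{dist}(0,a)}\,dA\le8\pi. \tag{B.2}
$$

Next, we claim that $\epsilon_*^2(a)T(a)\le c\int_{B(a,2)}\epsilon^2T\,dA$. To see this, move $a$ to the origin by an isometry and set $\tilde Y=Y(a)^{-1/2}\,Y\,Y(a)^{-1/2}$. By (B.1), $e^{-2}\le\tilde Y\le e^2$ on $B(a,2)$. On this ball $T$ is therefore comparable to $T(a)$, and $\epsilon^2$ is comparable to the squared Euclidean gradient of $\tilde Y$. The latter is subharmonic, so the claim follows from the sub-mean value inequality.

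By Fubini's theorem, (B.2) holds with $\epsilon_*$ in place of $\epsilon$ and a larger constant. Use $dA=\sinh t\,dt\,d\theta$ for $t\ge1$, and $\epsilon_*^2T\le4$ for $t\le1$. This gives
$$
\int_0^\infty\overline{(\epsilon_*^2T)(a_t)}\,dt\le c. \tag{B.3}
$$

*Step 2: reduction to a positive integral.* Suppose that $-B\le E\le B$ and $-B'\le E'\le B'$. Adding the inequalities $Q(B\pm E,B'\pm E')\ge0$ in pairs shows that $|Q(E,E')|\le Q(B,B')$. With $\epsilon_t=\epsilon(a_t)$ and $d=|t-t'|$, it follows that
$$
|R|\le\iint\gamma(d)\,\epsilon_t\epsilon_{t'}\,Q(Y_t,Y_{t'})\,dt\,dt',\qquad \gamma(d)=-\ln(1-e^{-d}). \tag{B.4}
$$
Note that $(1+d)\,\gamma(d)\,e^{d/2}$ is integrable on $(0,\infty)$.

*Step 3: $t$ and $t'$ of opposite signs.* By symmetry assume $|t|\le|t'|$, so that $|t|\le d/2$. By (B.1) and the mean value property of $Y$,
$$
\overline{Q(Y_t,Y_{t'})}\le e^{|t|}\,\overline{Q(Y(0),Y_{t'})}=e^{|t|}\,T(0)\le e^{d/2}.
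$$
Since $\epsilon\le2$, this region contributes at most $c$ to the average of (B.4).

*Step 4: $t$ and $t'$ of equal signs.* By symmetry assume $0\le t\le t'$, and use
$$
\epsilon_t\epsilon_{t'}\le e^{d/2}\epsilon_t^2+e^{-d/2}\epsilon_{t'}^2 .
$$
For the second term, (B.1) gives $Q(Y_t,Y_{t'})\le e^dT(a_{t'})$.

For the first term, let $r=|a_t|$ and $r'=|a_{t'}|$. The average over $\theta$ is unchanged if we replace $\theta$ by $\theta+\phi$ and also average over $|\phi|\le1-r$. This moves $a_t$ by a distance at most one, so the shifted value of $\epsilon^2Y$ is at most $e\,\epsilon_*^2(a_t)\,Y_t$. On this range $P_r(e^{i\phi})\ge1/(1-r)$, so the Poisson formula gives
$$
\frac1{2(1-r)}\int_{|\phi|\le1-r}Y(r'e^{i(\theta+\phi)})\,d\phi\ \le\ \pi\,Y(rr'e^{i\theta})\ \le\ 2\pi\,Y_t .
$$
The last step uses (B.1) and $\mathrm{dist}(rr',r)\le\mathrm{dist}(r^2,r)\le\ln2$. Hence $\overline{\epsilon_t^2\,Q(Y_t,Y_{t'})}\le2\pi e\,\overline{(\epsilon_*^2T)(a_t)}$.

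Combining the two terms,
$$
\overline{\epsilon_t\epsilon_{t'}Q(Y_t,Y_{t'})}\le c\,e^{d/2}\Big[\overline{(\epsilon_*^2T)(a_t)}+\overline{(\epsilon_*^2T)(a_{t'})}\Big].
$$
Multiply by $\gamma(d)$, integrate, and apply (B.3). This completes the proof of (23).

## References

[1] A. Cavagna, J. P. Garrahan and I. Giardina, Phys. Rev. B **61**, 3960 (2000).

[2] S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, Phys. Rev. Lett. **103**, 220603 (2009).

[3] S. N. Majumdar and P. Vivo, Phys. Rev. Lett. **108**, 200601 (2012).

[4] R. Marino, S. N. Majumdar, G. Schehr and P. Vivo, *Index distribution of Cauchy random matrices*, arXiv:1312.2211.

[5] R. Marino, S. N. Majumdar, G. Schehr and P. Vivo, *Number statistics for β-ensembles of random matrices: applications to trapped fermions at zero temperature*, arXiv:1601.03178.

[6] J. Najnudel and B. Virág, *Uniform point variance bounds in classical beta ensembles*, arXiv:1904.00858.

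[7] P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, arXiv:2103.06841.

[8] R. Chhaibi, P.-L. Méliot, J. Najnudel and A. Nikeghbali, *Fisher–Hartwig asymptotics and critical moments for the circular beta ensemble*, arXiv:2611.02205.

[9] J. Breuer and M. Duits, *The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles*, arXiv:1301.2061.

[10] J. Breuer and D. Ofner, *Mesoscopic universality for circular orthogonal polynomial ensembles*, arXiv:2409.09803.

[11] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1* (American Mathematical Society, 2005).

[12] P. Calabrese, M. Mintchev and E. Vicari, *Exact relations between particle fluctuations and entanglement in Fermi gases*, arXiv:1111.4836.

[13] A. Borodin, *Duality of orthogonal polynomials on a finite set*, J. Stat. Phys. **109**, 1109 (2002).

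[14] F. J. Dyson, J. Math. Phys. **3**, 166 (1962); J. Gunson, J. Math. Phys. **3**, 752 (1962).

[15] S. Treil and A. Volberg, *Wavelets and the angle between past and future*, J. Funct. Anal. **143**, 269 (1997).
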